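# Pricing the Trained Model: Exact Approximation Thresholds for Multi-Capability Data Selection with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can a rule that reads one gradient score per example come to the best selection, when selections are judged by the fully trained model? We study this for strongly convex training objectives and any number of known Lipschitz capability losses. One inequality decides the answer: it compares training once on merged data with training separately and averaging the losses. If it holds with given constants, there are prices for which repeated scoring finds a data mixture with the same approximation guarantee, up to any additive ε. If it fails, the guarantee is NP-hard to obtain on independent copies of the problem under linear selection quotas. Hence, unless P = NP, no polynomial-time algorithm has a better multiplicative or additive worst-case guarantee than repriced scores, on any class closed under copies and with quotas allowed. In general we prove only that the prices exist, but in two cases they are explicit. For quadratic capabilities with curvature mismatch κ, the optimal loss ratio is Kantorovich's constant $(\kappa+1)^2/4\kappa$, even without quotas, while gradient matching at the target can lose $\kappa^2$. For count-based conditional models under quotas, with context frequencies varying by a factor κ, the optimal perplexity ratio is Specht's ratio.

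## 1 Introduction

Influence-based selection scores each candidate by the inner product of its gradient with a target direction (Koh & Liang, 2017; Xia et al., 2024). Anonymous (2027) asks when one such score can serve several capabilities, and develops a no-arbitrage theory in which dual prices measure what the selected data lack. That theory describes a single gradient step, and its experiments show the prediction failing early in training. It leaves open whether prices can say anything about the model obtained at the end.

The obstacle is that the trained loss is not convex in the data weights, even for ridge regression. A gradient score appears to be local information, so one might expect a cleverer algorithm to do better. **For strongly convex training, in the worst case and under the conditions below, it cannot: a score that is correctly priced and recomputed after retraining matches every polynomial-time guarantee.**

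We prove three results.

- **Prices can certify the trained model.** A merging inequality holds exactly when prices exist (Theorem 1). The top scores then bound the loss of a selection relative to the global optimum. Repricing finds a mixture that meets this bound, using a number of training runs with no explicit dependence on the dimension or the number of capabilities (Theorem 2).
- **What cannot be priced cannot be computed.** Any violation of the inequality yields NP-hardness with the same constants, on copies of the problem with linear quotas (Theorem 3, Corollary 1).
- **Two thresholds are exact.** They are Kantorovich's constant for quadratic capabilities and, under quotas, Specht's ratio for the perplexity of count-based models (Theorems 4 and 5). In the quadratic case the optimal score omits the training Hessian. Following the exact influence function instead can end at an unbounded ratio (Proposition 1).

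The paper is theoretical and makes no claim about deep networks.

## 2 Related work

**Influence and reweighting.** Bilevel methods follow the exact derivative of the trained loss (Borsos et al., 2020). Ivanova & Ablin (2023) describe failures of such methods, and Das et al. (2026) study their convergence for strongly convex domain losses. Ren et al. (2018) and Fan et al. (2024) reweight data by gradient alignment, and our algorithm takes its form from them. Gradient matching (Killamsetty et al., 2021) and its successors (Zeng et al., 2026; Inane et al., 2026) optimize a surrogate. Thudi et al. (2025) show that mixture selection becomes convex for expressive models without covariate shift, which is the limit κ → 1 of Theorem 5. Moitra & Rohatgi (2023) prove hardness for manipulating a regression coefficient by deleting data. We know of no earlier matching upper and lower bounds on the approximability of selection for a trained model.

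**Duality and hardness.** Our price inequality is modelled on smoothness arguments for the price of anarchy (Roughgarden, 2015) and their dual description (Nadav & Roughgarden, 2010). Theorems that a simple method is optimal throughout a family of problems are known for constraint satisfaction, under the unique games conjecture (Raghavendra, 2008), and for congestion games (Paccagnan & Gairing, 2021). Our reductions combine the continuous relaxation of two-prover games (Bellare & Rogaway, 1995) with the long code (Bellare et al., 1998). The regret bound (Shalev-Shwartz, 2012) and pipage rounding (Ageev & Sviridenko, 2004) are standard.

Table 1: **Worst-case ratio to the best trained selection**, for quadratic capabilities with mismatch κ.

| Rule | Ratio | Statement |
|---|---|---|
| Rank once by influence | unbounded, even for κ = 1 | Prop. 1(a) |
| Gradient matching at the target (one capability) | $\kappa^2$ | Prop. 1(b) |
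| Local search with exact influence | unbounded for $\kappa>3+2\sqrt2$ | Prop. 1(c) |
| Repriced score | at most $(\kappa+1)^2/4\kappa$, plus additive ε | Thm. 4(a) |
| Any polynomial-time rule, if P ≠ NP | at least $(\kappa+1)^2/4\kappa$ | Thm. 4(b) |

## 3 One score, several capabilities, and the trained model

**Learning problems.** A *learning problem* consists of a convex set $\mathcal F$ of differentiable, μ-strongly convex training objectives on $\mathbb R^d$, and capability losses $L_1,\dots,L_K$. Write $\theta_f$ for the minimizer of $f$, and $\Theta=\{\theta_f:f\in\mathcal F\}$. Each $L_k$ is Λ-Lipschitz on Θ and need not be convex. A model is judged by $F=\max_kL_k$.

**Selections.** An *instance* has $N$ candidates with $C^1$ losses $\ell_z$, an integer budget $B<N$, and a nonempty polytope of admissible mixtures

$$W\subseteq W_B=\{w\in[0,1/B]^N:\ \textstyle\sum_zw_z=1\}.$$

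The vertices of $W_B$ are the uniformly weighted subsets of size $B$. The polytope $W$ is cut out by linear equations, which we call *quotas*. The case $W=W_B$ is the *plain budget*. We require $\ell_w=\sum_zw_z\ell_z\in\mathcal F$ for all $w\in W$, and write

$$\theta(w)=\theta_{\ell_w},\qquad \mathrm{OPT}=\min_{w\in W}F(\theta(w)),\qquad G=\max_{z,\;w\in W}\|\nabla\ell_z(\theta(w))\|.$$

Fix $C\ge1$ and $D\ge0$. A rule *attains* $(C,D)$ if, for every $\varepsilon>0$, it can return $w\in W$ with $F(\theta(w))\le C\cdot\mathrm{OPT}+D+\varepsilon$.

**Definition 1 (Merging inequality, price, gap).** A *lottery* is a finitely supported distribution on $\mathcal F$. The *merging inequality* holds if every lottery satisfies

$$F(\theta_{\mathbb Ef})\le C\max_k\mathbb E\,L_k(\theta_f)+D.\tag{1}$$

A *price* at $\theta\in\Theta$ is a pair of a probability vector $\pi\in\Delta_K$ and a vector $q\in\mathbb R^d$ such that

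$$F(\theta)\le C\sum_k\pi_kL_k(\theta_f)+D+\langle q,\nabla f(\theta)\rangle\qquad\text{for all }f\in\mathcal F.\tag{2}$$

A price at $\theta(w)$ gives the *score* $r(z)=\langle q,\nabla\ell_z(\theta(w))\rangle$ and the *gap* $\max_{w'\in W}\langle w',r\rangle$.

Under a plain budget the gap is the mean of the $B$ largest scores. Prices depend only on the learning problem and on θ, so the same prices serve every pool.

### 3.1 When do prices exist?

**Theorem 1 (Merging and prices).** *A learning problem satisfies (1) if and only if it has a price at every $\theta\in\Theta$. In that case the prices can be chosen with $\|q\|\le\Lambda/\mu$.*

### 3.2 Selecting with prices

The rule keeps one running total per example. Let $u$ be the uniform distribution on the pool.

**Algorithm 1 (RESCORE).** Start from $R=0\in\mathbb R^N$. For $s=1,\dots,T$:

1. Set $w_s=\arg\max_{w\in W}\ \eta\langle w,R\rangle-\mathrm{KL}(w\|u)$.
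2. Train $\theta_s=\theta(w_s)$ and take a price vector $q_s$ at $\theta_s$.
3. Add $r_s(z)=\langle q_s,\nabla\ell_z(\theta_s)\rangle$ to $R(z)$ for every $z$.

Return the iterate $\hat w$ with the smallest $F$.

Under a plain budget, step 1 gives $w_z=\min\{1/B,\ ce^{\eta R(z)}\}$ for a normalizing constant $c$, a soft version of top-$B$ selection. Given a bound Γ on the absolute scores, we use

$$\eta=\Gamma^{-1}\sqrt{2\log(N/B)/T},\qquad \varepsilon_T=\Gamma\sqrt{2\log(N/B)/T}.$$

For the prices of Theorem 1 one can take $\Gamma=G\Lambda/\mu$.

**Theorem 2 (Global guarantees from one score).** *Suppose (1) holds. Then on every instance:*

(a) Certificate. *For every $w\in W$ and every price at $\theta(w)$, we have $F(\theta(w))\le C\cdot\mathrm{OPT}+D+\mathrm{gap}$.*

(b) Equilibrium. *Some $w\in W$ has a price with zero gap. Under a plain budget, this $w$ is a top-$B$ selection for its own score, with ties split fractionally.*

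(c) Repricing. *RESCORE satisfies $F(\theta(\hat w))\le C\cdot\mathrm{OPT}+D+\varepsilon_T$.*

(d) Subsets. *Under a plain budget, any mixture can be rounded in polynomial time, given its per-example gradients, to a uniformly weighted subset of size $B$. This raises $F$ by at most $(G\Lambda/\mu)\sqrt{\min\{2B,d\}}\,/B$.*

The ties in (b) can be numerous, and the way they are split matters. Part (c) is the constructive statement.

### 3.3 Can any efficient rule do better?

The *$n$-th power* of a learning problem has parameters $(\theta_1,\dots,\theta_n)$, objectives $\sum_if_i(\theta_i)$ with $f_i\in\mathcal F$, and capabilities $\frac1n\sum_iL_k(\theta_i)$. It describes a model with $n$ independent heads or contexts.

**Theorem 3 (Violations are hard).** *Suppose a learning problem violates (1). Then there is $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm returns $w\in W$ with $F(\theta(w))\le C\cdot\mathrm{OPT}+D+\varepsilon$ on all instances of its powers, with quotas allowed.*

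The hard instances use finitely many fixed members of $\mathcal F$. The input lists the quotas and says which member each candidate applies to each block.

**Corollary 1 (Repriced scores are optimal).** *Assume P ≠ NP, and take any class of learning problems closed under powers. Suppose some algorithm attains $(C,D)$ on all its instances, with quotas allowed, in polynomial time for each fixed ε. Then every problem in the class has prices, and RESCORE with these prices attains $(C,D)$.*

Indeed, Theorem 3 forces (1), and Theorems 1 and 2(c) then apply. Finding an approximation threshold therefore amounts to finding the best constants in (1), together with prices that are easy to compute.

## 4 Two exact thresholds

### 4.1 Q1: What does curvature mismatch cost?

Let $L_k(\theta)=(\theta-t_k)^\top A_k(\theta-t_k)$ with $A_k\succ0$, as for the excess risk of least squares. A $C^2$ objective $f$ has *mismatch at most κ* if there are $\mu_k>0$ with

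$$\mu_kA_k\preceq\nabla^2f\preceq\kappa\mu_kA_k\qquad\text{everywhere, for every }k.$$

For least squares, κ measures covariate shift between the selected data and the capabilities. It can be small even when each matrix is badly conditioned. Put $\mathsf K(\kappa)=(\kappa+1)^2/(4\kappa)$, the constant of Kantorovich (1948).

**Theorem 4 (The Kantorovich threshold).**

(a) Attainment. *Run RESCORE with $q_s=\theta_s-t_k$, where $k$ is a worst capability at $\theta_s$. For every $w^\star\in W$ whose objective has mismatch at most κ,*

$$F(\theta(\hat w))\le\mathsf K(\kappa)\,F(\theta(w^\star))+2\varepsilon_T/\min_k\mu_k.$$

(b) Hardness. *For every $\kappa>1$ and $C<\mathsf K(\kappa)$ there is $\varepsilon>0$ for which it is NP-hard to find a mixture whose loss is at most $C$ times that of the best subset, plus ε. This holds with one capability, a plain budget, polynomially bounded numbers, and ridge regression with at most two rows per candidate. Every mixture in the hard instances has mismatch at most κ.*

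The rule in (a) does not need to know κ, and only the comparator must have small mismatch. The factor does not grow with the number of capabilities. For ridge regression the running time is polynomial in the input size and in $\Gamma/(\varepsilon\min_k\mu_k)$.

The threshold is not caused by rounding. Duplicating all candidates and scaling $B$ leaves the set of objectives unchanged, while the error in Theorem 2(d) tends to zero.

Since $\theta-t_k=\frac12A_k^{-1}\nabla L_k(\theta)$, the optimal score is an influence score preconditioned by the *capability's* Hessian. The exact influence function uses the *training* Hessian, and the difference matters.

**Proposition 1 (Other rules).** *Let $K=1$ and $L_1(\theta)=\|\theta\|^2$, with a plain budget and all mixture Hessians between $\mu I$ and $\kappa\mu I$.*

*(a) Ranking once by influence can give loss 1 when the best subset has loss 0, even for κ = 1.*

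*(b) Gradient matching at the target, which minimizes $\|\nabla\ell_w(0)\|$ over $W_B$, has worst-case ratio exactly $\kappa^2$.*

*(c) If $\kappa>3+2\sqrt2$, a subset with loss 1 can be a strict local minimum of the trained loss, over mixtures and under single swaps, while another subset has loss 0.*

At κ = 10, the ratio in (b) is 100, whereas $\mathsf K(10)=3.025$.

### 4.2 Q2: What does context shift cost in perplexity?

Let candidate $z$ contribute counts $n_z(c,y)\ge0$ of response $y$ in context $c$, over finite alphabets. Put $m_w=\sum_zw_zn_z$ and $m_w(c)=\sum_ym_w(c,y)$. Assume all mixture counts are positive, as they are after smoothing.

The maximum-likelihood model is $\theta_{c,y}=m_w(c,y)/m_w(c)$. It also minimizes the strongly convex objective built from

$$\ell_z(\theta)=\tfrac12\sum_{c,y}n_z(c,y)\|\theta_c-e_y\|^2,$$

and we score with these gradients. Capability $k$ is the cross-entropy $L_k(\theta)=-\sum_{c,y}P_k(c,y)\log\theta_{c,y}$ under a distribution $P_k$.

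For $\kappa>1$ let $\omega=(\kappa-1)/\log\kappa$, and let $\mathsf S(\kappa)=\omega e^{1/\omega-1}$ be the ratio of Specht (1960).

**Theorem 5 (The Specht threshold).** *Suppose $m_0(c)\le m_w(c)\le\kappa m_0(c)$ for all $w\in W$, with $m_0$ and κ known.*

(a) Attainment. *RESCORE with $q_{c,y}=-P_k(c,y)/(\omega\,m_0(c)\,\theta_{c,y})$, for a worst capability $k$, attains $(1,\log\mathsf S(\kappa))$. Its worst-capability perplexity is at most $\mathsf S(\kappa)e^{\varepsilon_T}$ times the optimum.*

(b) Hardness. *With quotas allowed, attaining $(1,D)$ is NP-hard for every $D<\log\mathsf S(\kappa)$, even with one capability and two responses.*

For example, $\mathsf S(2)\approx1.06$ and $\mathsf S(10)\approx1.86$.

## 5 Discussion, limitations and conclusion

**Discussion.** An influence score is usually read as a prediction of a small change. Inequality (2) uses it differently, as a bound on every alternative training objective, however distant. This explains how a score can remain useful where a Taylor expansion fails, and why the exact derivative need not be the best score.

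**Limitations.**

1. Training is strongly convex and is run to convergence.
2. Capability losses are known. Estimating them is a separate obstacle (Inane et al., 2026).
3. Outside Section 4 we do not bound the cost of computing prices.
4. Theorems 3 and 5(b) use quotas, and Theorem 4(b) uses two rows per candidate. We have not determined the threshold for one-row ridge regression under a plain budget.
5. Optimality is in the worst case and does not predict which rule wins on a given benchmark.

**Conclusion.** Under these conditions, efficient data selection is limited by the loss from merging datasets, and one repriced score per example reaches that limit.

## References

Ageev, A., Sviridenko, M. Pipage rounding. *J. Combinatorial Optimization*, 2004.

Anonymous. High influence is not new influence: A no-arbitrage analysis of multi-capability data selection. Submitted to ICLR, 2027.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.

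Bellare, M., Goldreich, O., Sudan, M. Free bits, PCPs, and nonapproximability. *SIAM J. Computing*, 1998.

Bellare, M., Rogaway, P. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

Borsos, Z., Mutný, M., Krause, A. Coresets via bilevel optimization for continual learning and streaming. *NeurIPS*, 2020.

Das, R., Patel, N., Razaviyayn, M., Mirrokni, V. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

Fan, S., Pagliardini, M., Jaggi, M. DoGE: Domain reweighting with generalization estimation. *ICML*, 2024.

Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.

Inane, A. M., Haghifam, M., Dziugaite, G. K., Mitliagkas, I. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

Ivanova, A., Ablin, P. A challenge in reweighting data with bilevel optimization. arXiv preprint, 2023.

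Kantorovich, L. V. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 1948.

Killamsetty, K., et al. GRAD-MATCH. *ICML*, 2021.

Koh, P. W., Liang, P. Understanding black-box predictions via influence functions. *ICML*, 2017.

Moitra, A., Rohatgi, D. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

Nadav, U., Roughgarden, T. The limits of smoothness. *WINE*, 2010.

Paccagnan, D., Gairing, M. In congestion games, taxes achieve optimal approximation. *EC*, 2021.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raz, R. A parallel repetition theorem. *SIAM J. Computing*, 1998.

Ren, M., Zeng, W., Yang, B., Urtasun, R. Learning to reweight examples for robust deep learning. *ICML*, 2018.

Roughgarden, T. Intrinsic robustness of the price of anarchy. *JACM*, 2015.

Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

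Specht, W. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 1960.

Thudi, A., et al. MixMin: Finding data mixtures via convex minimization. *ICML*, 2025.

Xia, M., et al. LESS: Selecting influential data for targeted instruction tuning. *ICML*, 2024.

Zeng, S., et al. Convex dataset valuation for post-training. arXiv:2605.16704, 2026.

## A Proofs

Strong convexity gives, for every $f\in\mathcal F$ and every θ,

$$\|\theta-\theta_f\|\le\|\nabla f(\theta)\|/\mu.\tag{3}$$

In particular, the minimizer of a finite mixture is continuous in its weights. Any score computed at $\theta(w)$ satisfies

$$\langle w,r\rangle=\langle q,\nabla\ell_w(\theta(w))\rangle=0.\tag{4}$$

### A.1 Proof of Theorem 1

Suppose prices exist. Take one at $\theta=\theta_{\mathbb Ef}$ and average (2) over the lottery. The gradient term vanishes, and $\sum_k\pi_k\mathbb EL_k(\theta_f)\le\max_k\mathbb EL_k(\theta_f)$. This gives (1).

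Conversely, assume (1) and fix $\theta\in\Theta$. Let $Q=\Delta_K\times\{q:\|q\|\le\Lambda/\mu\}$. Since $F$ is Λ-Lipschitz on Θ, (3) and (1) show that every lottery satisfies

$$F(\theta)\le F(\theta_{\mathbb Ef})+\frac\Lambda\mu\|\mathbb E\nabla f(\theta)\|\le\max_{(\pi,q)\in Q}\mathbb E\Big[C\sum_k\pi_kL_k(\theta_f)+D+\langle q,\nabla f(\theta)\rangle\Big].$$

Restrict to lotteries on a finite subfamily of $\mathcal F$. The last expectation is affine in the lottery and affine in $(\pi,q)$. By the minimax theorem, one point of $Q$ satisfies (2) for the whole subfamily.

Each $f\in\mathcal F$ thus defines a closed subset of the compact set $Q$, and these subsets have the finite intersection property. Any point in their common intersection is a price. □

### A.2 Proof of Theorem 2

(a) Apply (2) to $f=\ell_{w^\star}$ for an optimal $w^\star$. The sum over $k$ is at most OPT. The last term equals $\langle w^\star,r\rangle$, which is at most the gap.

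(b) Let $Q(\theta)$ be the set of prices at θ that lie in $Q$. It is nonempty, convex and compact. Its graph is closed because each inequality (2) is continuous in $(\theta,\pi,q)$. On $W\times Q$ consider the correspondence

$$(w,\pi,q)\mapsto\Big(\arg\max_{w'\in W}\langle q,\nabla\ell_{w'}(\theta(w))\rangle\Big)\times Q(\theta(w)).$$

It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There the gap equals $\langle w,r\rangle$, which is zero by (4).

(c) We first show that, for any vectors $q_s$ whose scores are bounded by Γ,

$$\text{every }w^\star\in W\text{ has a round }s\text{ with }\langle w^\star,r_s\rangle\le\varepsilon_T.\tag{5}$$

Let $\Phi(R)=\max_{w\in W}\{\langle w,R\rangle-\mathrm{KL}(w\|u)/\eta\}$. Relative entropy is 1-strongly convex in the $\ell_1$ norm. Hence, at the start of round $s$, every $w\in W$ satisfies

$$\langle w,R\rangle-\mathrm{KL}(w\|u)/\eta\le\Phi(R)-\|w-w_s\|_1^2/(2\eta).$$

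By (4), $\langle w,r_s\rangle\le\Gamma\|w-w_s\|_1$. Adding the two inequalities and maximizing over $w$ gives $\Phi(R+r_s)\le\Phi(R)+\eta\Gamma^2/2$. Since $\Phi(0)\le0$ and $\mathrm{KL}(w^\star\|u)\le\log(N/B)$,

$$\sum_s\langle w^\star,r_s\rangle\le\frac{\log(N/B)}\eta+\frac{T\eta\Gamma^2}2=T\varepsilon_T.$$

This proves (5). Applying (2) in that round, with $f=\ell_{w^\star}$ for an optimal $w^\star$, proves (c). If step 1 is solved only to $\ell_1$ accuracy ζ, the same argument adds $\Gamma\zeta$ to (5), so finite precision suffices.

(d) Put $g_z=\nabla\ell_z(\theta(w))$. The polytope

$$\{x\in[0,1]^N:\ \textstyle\sum_zx_z=B,\ \sum_zx_zg_z=0\}$$

contains $Bw$. Move to one of its vertices, which has at most $d+1$ fractional coordinates. Define

$$\Psi(x)=\Big\|\sum_zx_zg_z\Big\|^2+2G^2\sum_zx_z(1-x_z).$$

At the vertex, $\Psi\le2G^2\min\{B,(d+1)/4\}\le G^2\min\{2B,d\}$.

While $x$ is not integral it has two fractional coordinates $i,j$, because $B$ is an integer. Along $e_i-e_j$, the function Ψ is quadratic with leading coefficient $\|g_i-g_j\|^2-4G^2\le0$. We can therefore move along this line until another coordinate becomes integral, without increasing Ψ.

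We end at a subset whose mean gradient at $\theta(w)$ has norm at most $G\sqrt{\min\{2B,d\}}/B$. Inequality (3) and the Lipschitz bound finish the proof. □

### A.3 Label Cover

We use the following theorem (Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998). For every $\delta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which the following problem is NP-hard.

The input is a biregular bipartite graph $(U,V,E)$ with maps $\sigma_e:\Sigma_U\to\Sigma_V$. A labeling satisfies $e=(u,v)$ if $\sigma_e$ sends the label of $u$ to the label of $v$. One must distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction δ of the edges.

For nonnegative variables $x_{u,a}$ and $x_{v,b}$, consider the equations

$$\sum_ax_{u,a}=1,\qquad\sum_bx_{v,b}=1,\qquad\sum_{a:\sigma_e(a)=b}x_{u,a}=x_{v,b}\quad(e=(u,v)).\tag{6}$$

The indicator of a satisfying labeling solves (6). Let $\chi(x)=\mathbb E_v\sum_bx_{v,b}^2$, with $v$ uniform in $V$.

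**Lemma 1.** *In a NO instance, if $x\ge0$ satisfies each equation of (6) to within $\nu\in[0,1]$, then $\chi(x)\le4\delta+2\nu$.*

*Proof.* Label the vertices independently with probabilities $x/(1+\nu)$, assigning leftover probability arbitrarily. The edge $(u,v)$ is satisfied with probability at least

$$\frac{\sum_bx_{v,b}(x_{v,b}-\nu)}{(1+\nu)^2}\ge\frac{\sum_bx_{v,b}^2-\nu(1+\nu)}{(1+\nu)^2}.$$

The average over edges is at most δ. By regularity, $\chi(x)\le\delta(1+\nu)^2+\nu(1+\nu)\le4\delta+2\nu$. □

### A.4 Proof of Theorem 3

By continuity, some violating lottery has rational probabilities. Allowing repeats, take it to be uniform on $f^1,\dots,f^m$. Let $\bar\theta$ minimize their mean, and put

$$F_0=\max_k\frac1m\sum_jL_k(\theta_{f^j}),\qquad g_j=\nabla f^j(\bar\theta),\qquad\varsigma^2=\frac1m\sum_j\|g_j\|^2.$$

Then $\sum_jg_j=0$. Choose $\varepsilon>0$ with $F(\bar\theta)>CF_0+D+2\varepsilon$, and then $\delta>0$ with $2\Lambda\varsigma\sqrt\delta/\mu\le\varepsilon$.

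*Construction.* Given a Label Cover instance, create a parameter block $\theta_{v,h}$ for each $v\in V$ and each map $h:\Sigma_V\to\{1,\dots,m\}$. The number of maps is a constant. The candidates are the pairs $(u,a)$ and $(v,b)$, and the budget is $B=|U|+|V|$. The quotas require $x=Bw$ to satisfy (6). If $W$ is empty, which linear programming detects, answer NO. Set

$$\ell_{u,a}=0,\qquad\ell_{v,b}=B\sum_hf^{h(b)}(\theta_{v,h}).$$

For $w\in W$, block $(v,h)$ has objective $\sum_bx_{v,b}f^{h(b)}\in\mathcal F$. So this is an instance of a power of the learning problem.

*A labeling reproduces the lottery.* A satisfying labeling $b(\cdot)$ gives an admissible subset. Its block $(v,h)$ trains to the minimizer of $f^{h(b(v))}$. For uniform $h$, the index $h(b(v))$ is uniform. Thus $\mathrm{OPT}\le F_0$ in a YES instance.

*A spread mixture reproduces the merged model.* For any $w\in W$, the objective of block $(v,h)$ has gradient $\sum_bx_{v,b}g_{h(b)}$ at $\bar\theta$. For uniform $h$, the vectors $g_{h(b)}$ are independent and centered. The squared norm of this gradient therefore averages to $\varsigma^2\chi(x)$ over the blocks. Apply (3) and Cauchy–Schwarz, and evaluate the capability that is worst at $\bar\theta$. This gives

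$$F(\theta(w))\ge F(\bar\theta)-\Lambda\varsigma\sqrt{\chi(x)}/\mu.\tag{7}$$

*Decision.* Run the assumed algorithm and compute χ of its output. In a YES instance the output has loss at most $CF_0+D+\varepsilon<F(\bar\theta)-\varepsilon$, so (7) forces $\chi>4\delta$. In a NO instance, Lemma 1 gives $\chi\le4\delta$. This decides Label Cover. □

### A.5 Proof of Theorem 4

**(a)** Let $f=\ell_{w^\star}$. We claim that for every θ and $k$,

$$L_k(\theta)\le\mathsf K(\kappa)L_k(\theta_f)+\frac{\kappa+1}{\kappa\mu_k}\langle\theta-t_k,\nabla f(\theta)\rangle.\tag{8}$$

Every term is invariant under linear changes of coordinates, so assume $A_k=I$. Put $e=\theta-t_k$, $\Delta=\theta-\theta_f$ and $\rho=(\kappa-1)/(\kappa+1)$.

Integrating the Hessian gives $\nabla f(\theta)=H\Delta$ for a symmetric $H$ with $\mu_kI\preceq H\preceq\kappa\mu_kI$. Hence the vector $g=2\nabla f(\theta)/((\kappa+1)\mu_k)$ satisfies $\|g-\Delta\|\le\rho\|\Delta\|$. It follows that

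$$L_k(\theta_f)=\|e-\Delta\|^2\ge\|e\|^2-2\langle e,g\rangle-2\rho\|e\|\|\Delta\|+\|\Delta\|^2\ge(1-\rho^2)\|e\|^2-2\langle e,g\rangle.$$

Since $1/(1-\rho^2)=\mathsf K(\kappa)$, this is (8). Apply it in the round given by (5), to the worst capability chosen in that round, and use $(\kappa+1)/\kappa\le2$.

**(b)** Decrease κ slightly so that $\kappa=1+\gamma^2$ for a rational $\gamma>0$, keeping $\mathsf K(\kappa)>C$. Put $p=1/(\kappa+1)$ and $3\varepsilon=(\kappa+1)^2/4-C\kappa>0$. The constants δ and ν are chosen at the end.

*Candidates.* Let $\mathcal H$ be a finite multiset of maps $h:\Sigma_V\to\{0,1\}$ such that, for uniform $h$, the values $h(b)$ are independent with mean $p$. It exists and has constant size because $p$ is rational. The candidates are the pairs $(u,a)$, the pairs $(v,b)$, and the $n=|V||\mathcal H|$ pairs $i=(v,h)$. The budget is the integer $B=|U|+|V|+pn$, and there are no quotas.

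Write $x=Bw$. Collect (6) and the equations

$$x_{v,h}=\sum_bh(b)\,x_{v,b}$$

into a system $M_0x=\beta$. Let $M=M_0-\beta\mathbf1^\top/B$, with columns $M_z$. Since $\sum_zx_z=B$, we have $Mx=M_0x-\beta$.

*Regression.* The parameter is $\theta=(\theta',\theta'')$, with $\theta'\in\mathbb R^n$ and one coordinate of $\theta''$ for each equation. Choose a rational, inverse-polynomial $\tau>0$ with $\tau^2\sum_z\|M_z\|^2\le\kappa-1$, and set $Y=\lceil\kappa(\kappa+1)n/\nu\rceil$.

Every candidate $z$ has the row $(0,\tau M_z)$ with response $Y/\tau$. Candidate $i=(v,h)$ also has the row $(\gamma e_i,0)$ with response $\kappa\gamma$. With ridge coefficient $1/B$,

$$B\ell_w(\theta)=\tfrac12\|\theta\|^2+\tfrac{\kappa-1}2\sum_ix_i(\theta'_i-\kappa)^2+\tfrac12\sum_zx_z\big(\tau\langle M_z,\theta''\rangle-Y/\tau\big)^2.$$

The Hessian of this function lies between $I$ and $\kappa I$ for all $x\in[0,1]^N$. The capability is $L_1(\theta)=\|\theta-t\|^2/n$ with $t=(-\mathbf1,0)$. Thus every mixture has mismatch at most κ, and all numbers are polynomially bounded.

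The normal equations give

$$\theta'_i+1=\phi(x_i):=\frac{1+(\kappa^2-1)x_i}{1+(\kappa-1)x_i},\qquad\theta''=Y\Big(I+\tau^2\sum_zx_zM_zM_z^\top\Big)^{-1}Mx.$$

Here $\phi(0)=1$, $\phi(1)=\kappa$ and $\phi(p)=(\kappa+1)/2$.

*YES instances.* A satisfying labeling, extended by $x_{v,h}=h(b(v))$, is a subset of size $B$ with $Mx=0$. Exactly $pn$ of the $x_i$ equal one. Its loss is $(1-p)+p\kappa^2=\kappa$.

*NO instances.* Take any mixture. If it violates some equation by more than ν, then $\|\theta''\|\ge Y\nu/\kappa$, and its loss exceeds $(\kappa+1)^2/4$.

Otherwise, fix $v$ and let $h$ be uniform. The sum $\sum_bh(b)x_{v,b}$ has mean within ν of $p$ and variance at most $\frac14\sum_bx_{v,b}^2$. By Lemma 1,

$$\frac1n\sum_i|x_i-p|\le2\nu+\tfrac12\sqrt{\chi(x)}\le2\nu+\sqrt{\delta+\nu}.$$

The function $\phi^2$ is Lipschitz on $[0,1]$, with a constant depending only on κ. For small enough constants δ and ν, the loss is therefore at least $(\kappa+1)^2/4-\varepsilon=C\kappa+2\varepsilon$.

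In a YES instance the assumed algorithm returns loss at most $C\kappa+\varepsilon$. The loss of its output can be computed by solving a linear system, so it decides Label Cover. □

### A.6 Proof of Proposition 1

Each example pool consists of $B$ copies of each of two losses.

(a) Take $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$, with $B$ even. At any warm-up point $\theta_0\ne0$ their influence scores differ. The top $B$ are then of one type and give loss 1. An even split gives loss 0.

(b) If $w$ is the matching solution and $w^\star$ is optimal, then

$$\mu\|\theta(w)\|\le\|\nabla\ell_w(0)\|\le\|\nabla\ell_{w^\star}(0)\|\le\kappa\mu\|\theta(w^\star)\|.$$

So the ratio is at most $\kappa^2$. For tightness take $\frac\kappa2(\theta-1)^2$ and $\frac12(\theta-c)^2$ with $1<c<\kappa$. Matching selects only the second type and has loss $c^2$, while the first type has loss 1. Let $c\to\kappa$.

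(c) Now $\rho=(\kappa-1)/(\kappa+1)>1/\sqrt2$. Put $\bar\rho=\sqrt{1-\rho^2}$, $e=(1,0)^\top$, and

$$J_\pm=\begin{pmatrix}-\rho&\pm\bar\rho\\\pm\bar\rho&\rho\end{pmatrix},\qquad H_0=I+\rho J_+,\qquad H_1=I-\rho J_-.$$

The matrices $J_\pm$ are reflections. So $H_0$ and $H_1$ have eigenvalues $1\pm\rho$, whose ratio is κ, and $H_1^{-1}=(I+\rho J_-)/\bar\rho^2$.

Take $f_0=\frac12\theta^\top H_0\theta$ and $f_1=\frac12(\theta-e)^\top H_1(\theta-e)$, and put total weight α on $f_0$. At $\alpha=0$ the trained model is $e$, with derivative $-H_1^{-1}H_0e$. The loss therefore has derivative

$$-2\langle H_1^{-1}e,H_0e\rangle=-2(\bar\rho^2-\rho^2)=4\rho^2-2>0.$$

Hence $\alpha=0$ is a strict local minimum with loss 1. A swap moves to $\alpha=1/B$, which is worse for large $B$. At $\alpha=1$ the loss is 0. □

### A.7 Proof of Theorem 5

(a) Let $f$ be an admissible objective with minimizer $p$ and context masses $\xi_cm_0(c)$, where $\xi_c\in[1,\kappa]$. Then $\nabla f(\theta)_{c,y}=\xi_cm_0(c)(\theta_{c,y}-p_{c,y})$. Applying $\log x\le x-1$ at $x=\xi_cp_{c,y}/(\omega\theta_{c,y})$ gives

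$$\log\frac{p_{c,y}}{\theta_{c,y}}\le\frac{\xi_c(p_{c,y}-\theta_{c,y})}{\omega\,\theta_{c,y}}+\Big[\frac{\xi_c}\omega-1-\log\frac{\xi_c}\omega\Big].$$

The bracket is convex in $\xi_c$. By the choice of ω, it equals $\log\mathsf S(\kappa)$ at both $\xi_c=1$ and $\xi_c=\kappa$, so it is at most that value in between. Averaging under $P_k$ yields

$$L_k(\theta)\le L_k(p)+\log\mathsf S(\kappa)+\langle q,\nabla f(\theta)\rangle.$$

For a worst capability $k$, this is (2) with $\pi=e_k$. Theorem 2(c) now applies.

(b) Take one context, two responses, and $L_1(\theta)=-\log\theta_1$. Let $\mathcal F$ consist of the objectives with counts $(\frac12,\xi-\frac12)$ for $\xi\in[1,\kappa]$. This family is convex and 1-strongly convex. Its minimizers have $\theta_1=1/(2\xi)$, so $L_1$ is Lipschitz on Θ.

Since $1<\omega<\kappa$, there is a lottery on $\xi\in\{1,\kappa\}$ with mean ω. It satisfies

$$\mathbb E\log\xi=\frac{\omega-1}{\kappa-1}\log\kappa=1-\frac1\omega,$$

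and therefore

$$L_1(\theta_{\mathbb Ef})-\mathbb EL_1(\theta_f)=\log\omega-1+\frac1\omega=\log\mathsf S(\kappa).$$

So (1) fails for $C=1$ and every $D<\log\mathsf S(\kappa)$. The instances built in Appendix A.4 are then count-based models with one context per block and $m_0\equiv1$. Theorem 3 gives the claim. □
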